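# A short proof of the global optimality conditions in DC constrained mathematical programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the necessary and sufficient global optimality conditions of Correa, López and Pérez-Aros for DC programs with an abstract constraint in locally convex spaces. All the multipliers are read from one separating hyperplane, and neither subdifferential calculus nor a minimax theorem is used. The hypotheses are the original ones. The printed necessary condition needs a correction when a multiplier vanishes, as two examples on the real line show. The same proof covers conic constraints.

## 1 Introduction

Global minimizers of a difference of convex (DC) functions can be recognized by convex analysis alone. By a criterion of Hiriart-Urruty [4], a point $\bar x$ minimizes $g-h$ exactly when $\partial_\eta h(\bar x)\subset\partial_\eta g(\bar x)$ for all $\eta\ge0$. Correa, López and Pérez-Aros [3, Theorem 3.1] obtained a multiplier rule of this kind for a constraint $\Phi(x)\in\mathcal C$, where $\mathcal C$ is closed and convex and the vector-valued mapping $\Phi$ shares a convex control function $h$ with the objective. That theorem and its proof underlie their local conditions and their applications.

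The proof in [3], the only one we know of, first passes to an unconstrained problem and then combines three calculus rules for $\varepsilon$-subdifferentials:

- the formula of Martínez-Legaz and Seeger for a difference [6];
- the formula for the maximum of two functions [10, Corollary 2.8.15], which incorporates the sum rule;
- a formula for a compactly indexed supremum [3, Theorem 2.14], deduced by a limit argument with nets from the general supremum formula of Pérez-Aros [7].

The purpose of this paper is to remove all three. After subtracting an affine function from $h$, optimality implies that one explicit convex subset of $X\times Y\times\mathbb R^2$ misses the origin. A separating hyperplane has four components. Two of them are the scalar multipliers, the third gives the vector multiplier, and the fourth splits the subgradient between the objective and the constraint.

The devices involved are classical. Testing with affine minorants of $h$ is the idea behind [4]. Separation in the space of values is the usual route to Lagrange multipliers [5, Chapter 8], and doubling the variable is the usual route to Fenchel duality [8]. Obtaining a multiplier as a linear form below a sublinear function is the viewpoint of Simons [9]. Our contribution is to combine them in one set, so that no intermediate formula is needed. The sufficiency argument of [3] is already elementary, and we keep it.

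One point about the statement must be made at the outset. Read literally, the necessary condition in [3, Theorem 3.1] is false: it discards a function whose multiplier is zero, although the domain of that function still restricts the problem. We prove the theorem with the usual convention that $0f$ is the indicator function of $\operatorname{dom}f$ (see [10]; the role of domains in supremum formulas is discussed in [1, 2]). This changes nothing when both multipliers are positive. It yields the printed sufficient condition in all cases, and the printed necessary condition whenever the two domains have the same closure.

Section 2 contains the notation and the separation results we use. The main result, Theorem 3.1, is proved in Section 3.1 and compared with the printed statement in Section 3.2. Section 4 treats conic constraints.

## 2 Notation and preliminary results

### 2.1 Tools from convex analysis

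Throughout, $X$ and $Y$ are real Hausdorff locally convex spaces with duals $X^*$ and $Y^*$. We write $\Gamma_0(X)$ for the proper, convex, lower semicontinuous functions $X\to\mathbb R\cup\{+\infty\}$, and $\Delta_2:=\{(\alpha_1,\alpha_2)\in[0,1]^2:\alpha_1+\alpha_2=1\}$. Continuity of a function at a point includes finiteness there.

For $\varepsilon\ge0$ and $x\in\operatorname{dom}f$, let
$$
\partial_\varepsilon f(x):=\{x^*\in X^*:\ \langle x^*,z-x\rangle\le f(z)-f(x)+\varepsilon\ \text{ for all }z\in X\},
$$
and let $\partial_\varepsilon f(x):=\emptyset$ if $x\notin\operatorname{dom}f$. We put $\partial f:=\partial_0f$ and $\operatorname{dom}\partial f:=\{x:\partial f(x)\neq\emptyset\}$. The indicator function $\delta_A$ equals $0$ on $A$ and $+\infty$ elsewhere, and $N_A^\varepsilon(x):=\partial_\varepsilon\delta_A(x)$.

We adopt the convention $0f:=\delta_{\operatorname{dom}f}$. Directly from the definitions,
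$$
\partial_\varepsilon(\alpha f)(x)=
\begin{cases}
\alpha\,\partial_{\varepsilon/\alpha}f(x),&\text{if }\alpha>0,\\
N^\varepsilon_{\operatorname{dom}f}(x),&\text{if }\alpha=0.
\end{cases}\tag{1}
$$

The polar of $\mathcal C\subset Y$ is $\mathcal C^\circ:=\{\lambda^*\in Y^*:\langle\lambda^*,y\rangle\le1\text{ for all }y\in\mathcal C\}$. The support function of a nonempty set $B\subset Y^*$ is $\sigma_B(y):=\sup_{\lambda^*\in B}\langle\lambda^*,y\rangle$. It is sublinear, and it is finite when $B$ is weak\*-compact.

We use the two textbook forms of the separation theorem. Let $S$ be a nonempty convex subset of a locally convex space, and let $a\notin S$.

- **(S1)** If $S$ has nonempty interior, some nonzero continuous linear form $\ell$ satisfies $\sup_S\ell\le\ell(a)$.
- **(S2)** If $S$ is closed, some continuous linear form $\ell$ satisfies $\sup_S\ell<\ell(a)$.

The bipolar theorem is a restatement of (S2): if $\mathcal C$ is closed and convex and contains $0_Y$, then $\mathcal C=\{y:\sigma_{\mathcal C^\circ}(y)\le1\}$. We need one more standard consequence, familiar from the proof of the Mackey–Arens theorem.

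**Lemma 2.1.** *Let $B\subset Y^*$ be nonempty, convex and weak\*-compact. Every linear form $\mu:Y\to\mathbb R$ with $\mu\le\sigma_B$ belongs to $B$.*

*Proof.* Give the space of all linear forms on $Y$ the topology of pointwise convergence. In this space $B$ is compact, hence closed, and the continuous linear forms are the evaluations at points of $Y$. If $\mu\notin B$, then (S2) gives $y\in Y$ with $\sigma_B(y)<\mu(y)$. ∎

### 2.2 B-DC mappings

For $\Phi:X\to Y\cup\{\infty_Y\}$, let $\operatorname{dom}\Phi:=\Phi^{-1}(Y)$. Given $\lambda^*\in Y^*$, the function $\langle\lambda^*,\Phi\rangle$ equals $\langle\lambda^*,\Phi(x)\rangle$ at $x\in\operatorname{dom}\Phi$ and $+\infty$ elsewhere.

**Definition 2.2** ([3, Definition 2.3]). Let $h\in\Gamma_0(X)$ and $\emptyset\ne B\subset Y^*$.

i) A mapping $\Phi$ belongs to $\Gamma_h(X,Y,B)$ if $\operatorname{dom}\Phi\subset\operatorname{dom}h$ and $\langle\lambda^*,\Phi\rangle+h\in\Gamma_0(X)$ for each $\lambda^*\in B$.

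ii) A function $\varphi:X\to\mathbb R\cup\{+\infty\}$ belongs to $\Gamma_h(X)$ if $\operatorname{dom}\varphi\subset\operatorname{dom}h$ and $\varphi+h\in\Gamma_0(X)$.

## 3 DC mathematical programming

We study the problem
$$
\min\ \varphi(x)\quad\text{s.t.}\quad\Phi(x)\in\mathcal C.\tag{2}
$$
As in [3, Lemma 2.1], the value of an optimal solution is understood to be finite.

### 3.1 Global optimality conditions

**Theorem 3.1.** *Suppose that $\mathcal C\subset Y$ is closed and convex, contains $0_Y$, and has a weak\*-compact polar. Let $h\in\Gamma_0(X)$, $\varphi\in\Gamma_h(X)$ and $\Phi\in\Gamma_h(X,Y,\mathcal C^\circ)$ satisfy at least one of the following:*

*a) $\varphi+h$ has a point of continuity in $\operatorname{dom}\Phi$;*

*b) $\sup_{\lambda^*\in\mathcal C^\circ}\langle\lambda^*,\Phi\rangle+h$ has a point of continuity in $\operatorname{dom}\varphi$.*

*Then every optimal solution $\bar x$ of (2) satisfies, for all $\eta\ge0$,*
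$$
\partial_\eta h(\bar x)\subset\bigcup\Big[\partial_{\varepsilon_1}\big(\alpha_1(\varphi+h)\big)(\bar x)+\partial_{\varepsilon_2}\big(\alpha_2(\langle\lambda^*,\Phi\rangle+h)\big)(\bar x)\Big],\tag{3}
$$
*the union running over $\varepsilon_1,\varepsilon_2\ge0$, $(\alpha_1,\alpha_2)\in\Delta_2$ and $\lambda^*\in\mathcal C^\circ$ with*
$$
\varepsilon_1+\varepsilon_2+\alpha_2\big(1-\langle\lambda^*,\Phi(\bar x)\rangle\big)=\eta.\tag{4}
$$

*Conversely, let $\bar x$ be feasible and satisfy (3) for all $\eta\ge0$, with the union restricted to $\alpha_1>0$. Then $\varphi(\bar x)\le\varphi(w)$ for every feasible $w\in\operatorname{dom}\partial h$.*

**Remark 3.2 (before the proof).** Put $B:=\mathcal C^\circ$ and $c:=1$. By the bipolar theorem,
$$
x\text{ is feasible}\iff x\in\operatorname{dom}\Phi\ \text{ and }\ \sigma_B(\Phi(x))\le c.\tag{5}
$$
We write the proof in terms of $B$ and $c$. It applies to any constraint of the form (5) with $B$ nonempty, convex and weak\*-compact and $c\in\mathbb R$.

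*Proof.* Let $\bar x$ be optimal, and fix $\eta\ge0$ and $x^*\in\partial_\eta h(\bar x)$. Replace $\varphi$ by $\varphi-\varphi(\bar x)$, and $h$ by $h-h(\bar x)-\langle x^*,\cdot-\bar x\rangle+\eta$. The hypotheses are preserved, and each set in the union (3) is translated by $-(\alpha_1+\alpha_2)x^*=-x^*$. So we may assume that
$$
h\ge0,\qquad h(\bar x)=\eta,\qquad\varphi(\bar x)=0,\tag{6}
$$
and we must show that $0_{X^*}$ belongs to the union.

Put $g_1:=\varphi+h$ and, for $x\in X$ and $v\in Y$,
$$
G(x,v):=\sup_{\lambda^*\in B}\big\{\langle\lambda^*,\Phi\rangle(x)+h(x)+\langle\lambda^*,v\rangle\big\}-c.
$$
The function $G$ is convex, being a supremum of convex functions. It equals $\sigma_B(\Phi(x)+v)+h(x)-c$ if $x\in\operatorname{dom}\Phi$, and $+\infty$ otherwise. Since $g_1$ is also convex, so is the set
$$
S:=\{(z-x,\,v,\,r,\,s):\ g_1(z)<r,\ G(x,v)<s\}\subset X\times Y\times\mathbb R^2.
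$$
In this product we give $Y$ its finest locally convex topology. The convex absorbing set $V:=\{v:\sigma_B(v)\le1\}$ is then a neighbourhood of $0_Y$.

*Claim 1: The set $S$ misses the origin and has nonempty interior.*

If $S$ contained the origin, some $x$ would satisfy $g_1(x)<0$ and $G(x,0)<0$. As $h\ge0$, this $x$ would be feasible with $\varphi(x)<0=\varphi(\bar x)$, which is impossible.

Let $x_0$ be the continuity point in a) or b); it lies in $\operatorname{dom}\varphi\cap\operatorname{dom}\Phi$. Write $u\in X$ as $z-x$, taking $(z,x)=(x_0+u,x_0)$ in case a) and $(z,x)=(x_0,x_0-u)$ in case b). For $u$ in a suitable neighbourhood $U$ of $0_X$, both $g_1(z)$ and $G(x,0)$ are bounded above by a constant $M$. Since $G(x,v)\le G(x,0)+\sigma_B(v)$, we obtain
$$
U\times V\times(M+1,+\infty)^2\subset S.\tag{7}
$$

*Claim 2: There are $u^*\in X^*$, $(\alpha_1,\alpha_2)\in\Delta_2$ and $\lambda^*\in B$ such that, with $g_2:=\langle\lambda^*,\Phi\rangle+h$,*
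$$
\langle u^*,z-x\rangle\le\alpha_1g_1(z)+\alpha_2\big(g_2(x)-c\big)\quad\text{for all }z\in\operatorname{dom}\varphi,\ x\in\operatorname{dom}\Phi.\tag{8}
$$

By Claim 1 and (S1), there are $u^*\in X^*$, a linear form $\mu$ on $Y$ and $\alpha_1,\alpha_2\in\mathbb R$, not all zero, with
$$
\langle u^*,u\rangle+\mu(v)\le\alpha_1r+\alpha_2s\quad\text{for all }(u,v,r,s)\in S.
$$
From (7) we get $\alpha_1,\alpha_2\ge0$. If both vanished, the linear form $(u^*,\mu)$ would be nonpositive on $U\times V$, and hence zero as well. We may therefore rescale so that $\alpha_1+\alpha_2=1$.

Given $z\in\operatorname{dom}\varphi$, $x\in\operatorname{dom}\Phi$ and $y\in Y$, take $v=y-\Phi(x)$ and let $r\downarrow g_1(z)$ and $s\downarrow G(x,v)$. This gives
$$
\langle u^*,z-x\rangle+\big[\mu(y)-\alpha_2\sigma_B(y)\big]\le\alpha_1g_1(z)+\mu(\Phi(x))+\alpha_2\big(h(x)-c\big).\tag{9}
$$
The bracket is positively homogeneous in $y$, and it is bounded above (take $z=x=\bar x$). Hence $\mu\le\alpha_2\sigma_B$. Lemma 2.1, applied to $\alpha_2B$, gives $\mu=\alpha_2\lambda^*$ for some $\lambda^*\in B$. Now (9) with $y=0_Y$ is (8), and the claim is proved.

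By (8), the infima $m_1:=\inf_X(\alpha_1g_1-u^*)$ and $m_2:=\inf_X(\alpha_2g_2+u^*)$ are finite, and $m_1+m_2\ge\alpha_2c$. Set
$$
\varepsilon_1:=(\alpha_1g_1-u^*)(\bar x)-m_1\ge0,\qquad\varepsilon_2:=(\alpha_2g_2+u^*)(\bar x)-m_2\ge0.
$$
By definition, $u^*\in\partial_{\varepsilon_1}(\alpha_1g_1)(\bar x)$ and $-u^*\in\partial_{\varepsilon_2}(\alpha_2g_2)(\bar x)$. Moreover, (6) gives
$$
\varepsilon_1+\varepsilon_2\le\alpha_1g_1(\bar x)+\alpha_2\big(g_2(\bar x)-c\big)=\eta-\alpha_2\big(c-\langle\lambda^*,\Phi(\bar x)\rangle\big).
$$
Increase $\varepsilon_1$ until equality holds. Then (4) is satisfied, and $0_{X^*}=u^*+(-u^*)$ belongs to the union in (3).

For the converse we argue as in [3], with the original $\varphi$ and $h$. Let $w$ be feasible and let $x^*\in\partial h(w)$; we may assume that $\varphi(w)<+\infty$. The subgradient inequality at $w$ shows that
$$
\eta:=h(\bar x)-h(w)+\langle x^*,w-\bar x\rangle\ge0\qquad\text{and}\qquad x^*\in\partial_\eta h(\bar x).
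$$
Decompose $x^*$ according to (3) with $\alpha_1>0$; in particular, $\varphi(\bar x)$ is finite. Add the two resulting $\varepsilon$-subgradient inequalities at $w$, and use $\langle\lambda^*,\Phi(w)\rangle\le c$ and (4). We find
$$
\langle x^*,w-\bar x\rangle\le\alpha_1\big(\varphi(w)-\varphi(\bar x)\big)+h(w)-h(\bar x)+\eta.
$$
By the choice of $\eta$, this reads $0\le\alpha_1(\varphi(w)-\varphi(\bar x))$. ∎

**Remark 3.3.** Lower semicontinuity was never used. Of conditions a) and b), only an upper bound near $x_0$ was needed, and the converse uses neither condition.

### 3.2 Vanishing multipliers

In [3, Theorem 3.1] the inclusion is printed as
$$
\partial_\eta h(\bar x)\subset\bigcup\Big[\alpha_1\partial_{\eta_1}(\varphi+h)(\bar x)+\alpha_2\partial_{\eta_2}\big(\langle\lambda^*,\Phi\rangle+h\big)(\bar x)\Big],\tag{10}
$$
where $\eta_1,\eta_2\ge0$, $(\alpha_1,\alpha_2)\in\Delta_2$ and $\lambda^*\in\mathcal C^\circ$ satisfy
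$$
\alpha_1\eta_1+\alpha_2\big(\eta_2+1-\langle\lambda^*,\Phi(\bar x)\rangle\big)=\eta,\tag{11}
$$
and $0A=\{0_{X^*}\}$ for every set $A$. By (1), the substitution $\varepsilon_i=\alpha_i\eta_i$ identifies the terms of (3) and (10) in which both multipliers are positive. The next result deals with the remaining terms.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.1:*

*i) The converse statement holds with (10) in place of (3).*

*ii) If $\operatorname{dom}\varphi$ and $\operatorname{dom}\Phi$ have the same closure, in particular if both equal $X$, then every optimal solution satisfies (10) for all $\eta\ge0$.*

*Proof.* i) Since $0_{X^*}\in N^0_{\operatorname{dom}\Phi}(\bar x)$, each term of (10) with $\alpha_1>0$ is contained in the term of (3) with the same multipliers and $\varepsilon_i=\alpha_i\eta_i$.

ii) Write $g_1=\varphi+h$ and $g_2=\langle\lambda^*,\Phi\rangle+h$, and consider a term of (3) with $\alpha_i=1$ and $\alpha_j=0$. The $\varepsilon$-normal sets at $\bar x$ do not change when a set containing $\bar x$ is replaced by its closure. By (1), the term therefore equals
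$$
\partial_{\varepsilon_i}g_i(\bar x)+N^{\varepsilon_j}_{\operatorname{dom}g_i}(\bar x).
$$
Adding the defining inequalities shows that this set lies in $\partial_{\varepsilon_1+\varepsilon_2}g_i(\bar x)$. The latter is the term of (10) with $\eta_i=\varepsilon_1+\varepsilon_2$ and $\eta_j=0$, and (4) becomes (11). ∎

Without an assumption on the domains, (10) can fail because of either multiplier. In both examples below, $X=Y=\mathbb R$, $h=0$, $\mathcal C=\mathcal C^\circ=[-1,1]$ and $\eta=0$, so the left-hand side of (10) is $\{0\}$. All the hypotheses of Theorem 3.1 hold, including both a) and b) at the point $1$, and $\bar x=0$ is optimal.

**Example 3.5.** Let $\varphi(x)=x$, and let $\Phi=0$ on $\operatorname{dom}\Phi=[0,+\infty)$. Condition (11) reads $\alpha_1\eta_1+\alpha_2(\eta_2+1)=0$, which forces $\alpha_2=0$ and $\eta_1=0$. The union in (10) is $\{1\}$, so (10) fails. The corresponding term of (3) is $1+(-\infty,0]$, which contains $0$.

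**Example 3.6.** Let $\varphi(x)=-\sqrt x$ on $\operatorname{dom}\varphi=[0,+\infty)$, and let $\Phi(x)=1+x$. If $\alpha_1>0$, then (11) forces $\eta_1=0$, and the term is empty because $\partial\varphi(0)=\emptyset$. If $\alpha_1=0$, then (11) forces $\eta_2=0$ and $\lambda^*=1$. Again the union in (10) is $\{1\}$, whereas (3) has the term $(-\infty,0]+1$.

**Remark 3.7.** The union in (3) is exactly the set that the proof in [3] aims to compute, namely $\partial_\eta\psi(\bar x)$ for
$$
\psi:=\max\{\varphi-\varphi(\bar x)+h,\ G(\cdot,0)\}.
$$
Indeed, $\psi(\bar x)=h(\bar x)$, and adding the two $\varepsilon$-subgradient inequalities shows that the union lies in $\partial_\eta\psi(\bar x)$. In the other direction, if $x^*\in\partial_\eta\psi(\bar x)$, the replacement made at the start of our proof gives $\psi\ge0$. This says that $S$ misses the origin, which was our only use of optimality and of $h\ge0$. The rest of the proof then places $x^*$ in the union. In [3], the normal sets of (1) are lost when the maximum formula is written with $\alpha_i\partial_{\varepsilon_i/\alpha_i}$ also for $\alpha_i=0$.

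## 4 DC cone-constrained optimization problems

Let $\mathcal K\subset Y$ be a closed convex cone, put $\mathcal K^+:=\{\lambda^*\in Y^*:\langle\lambda^*,y\rangle\ge0\text{ for all }y\in\mathcal K\}$, and consider
$$
\min\ \varphi(x)\quad\text{s.t.}\quad\Phi(x)\in-\mathcal K.\tag{12}
$$
The following result is [3, Theorem 4.3], with vanishing multipliers treated as above.

**Theorem 4.1.** *Suppose that $\mathcal K^+$ is the weak\*-closure of the cone generated by a nonempty, convex, weak\*-compact set $\mathcal B$. Then Theorem 3.1 holds for problem (12), with $\mathcal B$ in place of $\mathcal C^\circ$ and with (4) replaced by*
$$
\varepsilon_1+\varepsilon_2-\alpha_2\langle\lambda^*,\Phi(\bar x)\rangle=\eta.
$$

*Proof.* By (S2), $y\in-\mathcal K$ if and only if $\langle\lambda^*,y\rangle\le0$ for all $\lambda^*\in\mathcal K^+$, that is, if and only if $\sigma_{\mathcal B}(y)\le0$. Thus (5) holds with $B=\mathcal B$ and $c=0$, and Remark 3.2 applies. ∎

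## 5 Conclusions

We have derived the global optimality conditions for B-DC programs directly from the separation theorem. The main points are the following.

1) One hyperplane replaces the $\varepsilon$-subdifferential formulas for differences, maxima and suprema, and it handles set constraints and conic constraints together.

2) Each hypothesis has a visible role. The common control function makes $S$ convex. Condition a) or b), together with the finiteness of $\sigma_B$, gives $S$ an interior point. Compactness places the vector multiplier in $B$.

3) A function with zero multiplier still contributes the $\varepsilon$-normal set to its domain. This contribution can be dropped when the two domains have the same closure, but not in general.
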